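# Near-Optimal Matrix Square Roots at Any Condition Number, with Applications to Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and whitening high-dimensional Gaussians require the products $K^{1/2}b$ and $K^{-1/2}b$. The msMINRES-CIQ algorithm of Pleiss et al. approximates them with matrix-vector multiplications (MVMs) and little memory, but its error bound has a prefactor that grows with the condition number $\kappa$. The best known instance-wise guarantee for the Lanczos method loses a factor of about $\sqrt\kappa/2$. We remove this dependence on $\kappa$. With a different shifted solver of the same cost, the Euclidean error for $K^{1/2}b$ is at most $\sqrt2$ times the smallest error that any Krylov solver could give in that algorithm, plus an explicit quadrature term. For $K^{-1/2}b$, the Lanczos approximation is within $\sqrt2$ of the best Krylov approximation in the $K$-norm. Both constants are sharp. We also determine the worst-case error of the unmodified algorithm up to an absolute constant.

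## 1 Introduction

Gaussian models with large covariance or precision matrices are common in Bayesian statistics and machine learning. Drawing a sample or whitening a vector requires $K^{\pm1/2}b$, where $K$ is an $N\times N$ positive definite matrix that can often be accessed only through MVMs.

Pleiss et al. [1] combine a $Q$-point contour integral quadrature (CIQ) with $J$ steps of multi-shift MINRES. Their Theorem 1 bounds the error for $K^{1/2}b$ by
$$
O\!\left(e^{-2\pi^2Q/(\log\kappa+3)}\right)+\frac{2Q\log(5\sqrt\kappa)\,\kappa\sqrt{\lambda_{\min}}}{\pi}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{J-1}\|b\|. \tag{1}
$$
This bound sees only the extreme eigenvalues, and it diverges as $\lambda_{\min}\to0$. Later work compares the Lanczos method with the best Krylov approximation for the given $K$ and $b$. The strongest such result, due to Chen and Persson [2], has the factor $\frac12(\kappa^{1/2}+\kappa^{-1/2})$. For the matrix with $\kappa\approx10^8$ tested in [1], this factor is about $5000$.

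Our contributions are as follows.

- We replace msMINRES by multi-shift conjugate gradients (CG) followed by one Gauss–Radau step. On every instance, the resulting approximation of $K^{1/2}b$ is within a factor $\sqrt2$ of the best vector in the space where msMINRES-CIQ produces its output, up to quadrature error. Its a priori bound improves the second term of (1) by a factor exceeding $2QJ\sqrt\kappa\log(5\sqrt\kappa)$ (Theorem 1).
- For $K^{-1/2}b$ in the $K$-norm, we replace the factor of [2] by $\sqrt2$, for the same method and the same comparison space. This extends to $K^{-s}b$ for $\frac12\le s<1$ and fails for $0<s<\frac12$ (Theorem 2).
- We give a bound for unmodified msMINRES-CIQ that stays finite as $\lambda_{\min}\to0$. Apart from quadrature error, it is attained up to a factor of $8$ (Theorem 3).
- We show that $\sqrt2$ is optimal, and that among methods using only the Krylov vectors exactly one has a condition-free factor (Theorem 4).

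## 2 Background

**Notation.** The spectrum of the real symmetric matrix $K$ lies in $[\ell,u]$, where $0<\ell<u$. Put
$$
\kappa=u/\ell,\qquad \rho=e^{-\gamma}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
For comparisons with earlier work, take $\ell=\lambda_{\min}$ and $u=\lambda_{\max}$. We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_K=\|K^{1/2}y\|$, and $\Pi_J$ for the polynomials of degree at most $J$. Arithmetic is exact.

**Krylov subspace methods** work in $\mathcal K_J=\operatorname{span}\{b,Kb,\dots,K^{J-1}b\}$. Let $n$ be the largest dimension of these spaces. At step $n$ all shifted solves are exact and only quadrature error remains, so we assume $1\le J<n$.

With $J$ MVMs, the Lanczos algorithm produces orthonormal vectors $v_1=b/\|b\|,v_2,\dots,v_{J+1}$ satisfying
$$
KV_J=V_JT_J+\beta_Jv_{J+1}e_J^\top,\qquad V_j=[v_1,\dots,v_j].
$$
The matrix $T_J=V_J^\top KV_J$ is tridiagonal, with diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j>0$. The *Lanczos approximation* of $f(K)b$ is $\|b\|V_Jf(T_J)e_1$.

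**Contour integral quadrature** discretizes the identity
$$
\sqrt x=\frac1\pi\int_0^\infty \frac{x}{x+t}\,t^{-1/2}\,dt\qquad(x\ge0). \tag{2}
$$
The rule of Hale, Higham and Trefethen [3] gives $r_Q(x)=\sum_{q=1}^Q w_q/(x+t_q)\approx x^{-1/2}$, with $w_q,t_q>0$. By Lemma 1 in Appendix A, its relative error on $[\ell,u]$ is at most
$$
\varepsilon_Q=\frac{4}{\exp\left(2\pi^2Q/\log(16\kappa)\right)-1}.
$$

The msMINRES-CIQ approximation of $K^{1/2}b$ is $a_J^{\rm MR}=K\sum_qw_qc_q$, where $c_q\in\mathcal K_J$ minimizes $\|b-(K+t_qI)c\|$. However the weights, the shifts and the vectors $c_q\in\mathcal K_J$ are chosen, an output of this form has error at least
$$
\operatorname{opt}_J=\min_{y\in\mathcal K_J}\|K^{1/2}b-Ky\|.
$$
This quantity is our benchmark.

## 3 Contour Integral Quadrature with a Gauss–Radau Step

### 3.1 The Radau-CIQ Method

For $\sigma\in[0,\ell]$, extend $T_J$ so that $\sigma$ becomes an eigenvalue [4]:
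$$
\widehat T=\begin{pmatrix}T_J&\beta_Je_J\\ \beta_Je_J^\top&\widehat\alpha\end{pmatrix},\qquad 
\widehat\alpha=\sigma+\beta_J^2\,e_J^\top(T_J-\sigma I)^{-1}e_J .
$$
This requires no further MVM. **Radau-CIQ** returns
$$
a_J=\|b\|V_{J+1}\widehat T\,r_Q(\widehat T)e_1\approx K^{1/2}b,\qquad 
a_J'=\|b\|V_J\,r_Q(T_J)e_1\approx K^{-1/2}b. \tag{3}
$$
The second vector is the usual multi-shift CG approximation. Appendix B computes both by short recurrences. With exact quadrature, $a_J$ becomes
$$
z_J^\sigma=\|b\|V_{J+1}\widehat T^{1/2}e_1 .
$$

### 3.2 Computational Complexity and Convergence Analysis

**Property 1 (Cost of Radau-CIQ).** *Computing both vectors in (3) takes $J$ MVMs, $O(JQN)$ further operations, and $O(QN)$ working memory.*

These costs match those of msMINRES-CIQ. Our main result bounds the error.

**Theorem 1.** *For $\sigma\in\{0,\ell\}$,*
$$
\|a_J-K^{1/2}b\|\le\underbrace{\varepsilon_Q\|K^{1/2}b\|}_{\text{quadrature error}}+\underbrace{\sqrt2\,\operatorname{opt}_J}_{\text{Krylov error}}. \tag{4}
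$$
*For $\sigma=\ell$, we also have*
$$
\|a_J-K^{1/2}b\|\le\varepsilon_Q\|K^{1/2}b\|+\frac{\sqrt u-\sqrt\ell}{\pi J}\,\rho^J\|b\|. \tag{5}
$$

The proof, in Appendix C, rests on two facts. The vector $z_J^\sigma$ has exactly the same length as $K^{1/2}b$. In addition, a sign property of the Gauss–Radau remainder shows that its inner product with $K^{1/2}b$ is at least that of the optimal vector.

A similar sign argument applies to inverse powers (Appendix D).

**Theorem 2.**

*(a) For $\frac12\le s<1$, the Lanczos approximation $y_J=\|b\|V_JT_J^{-s}e_1$ satisfies*
$$
\|y_J-K^{-s}b\|_K\le\sqrt2\min_{y\in\mathcal K_J}\|y-K^{-s}b\|_K .
$$
*For each $0<s<\frac12$ and each $J$, no constant independent of $K$ and $b$ can replace $\sqrt2$.*

*(b) With the convention $\mathcal K_0=\{0\}$, the whitening output satisfies*
$$
\begin{aligned}
\|a_J'-K^{-1/2}b\|_K&\le\varepsilon_Q\|b\|+\sqrt2\min_{y\in\mathcal K_J}\|y-K^{-1/2}b\|_K,\\
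\|a_J'-K^{-1/2}b\|&\le\varepsilon_Q\|K^{-1/2}b\|+\min_{y\in\mathcal K_{J-1}}\|Ky-K^{-1/2}b\|.
\end{aligned}
$$

The original algorithm has no guarantee like (4), as Section 4 shows. Its worst-case bound can nevertheless be made sharp (Appendix E). Define
$$
B_J=\left(\frac{2\sqrt{\ell u}}{J\sinh(2J\gamma)}\right)^{1/2}.
$$

**Theorem 3.** *Unmodified msMINRES-CIQ satisfies*
$$
\|a_J^{\rm MR}-K^{1/2}b\|\le\varepsilon_Q\|K^{1/2}b\|+(1+\varepsilon_Q)B_J\|b\|,
$$
*where*
$$
B_J^2\le\min\left\{\frac{u}{2J^2},\ \Big(\frac{u}{2J^2}+\frac{4\sqrt{\ell u}}{J}\Big)\rho^{2J}\right\}. \tag{6}
$$
*For all $\ell,u,J$, there are a matrix $K$ with spectrum in $[\ell,u]$ and a unit vector $b$ such that $\operatorname{opt}_J\ge B_J/8$.*

### 3.3 Preconditioning

Given $P\succ0$, let $\widetilde K=P^{-1/2}KP^{-1/2}$. Pleiss et al. use $P^{-1/2}\widetilde K^{-1/2}b$ as a rotated version of $K^{-1/2}b$. Since $\|P^{-1/2}y\|_K=\|y\|_{\widetilde K}$, Theorem 2 applied to $\widetilde K$ gives the factor $\sqrt2$ in the original $K$-norm. The comparison space is the preconditioned Krylov space $P^{-1/2}\mathcal K_J(\widetilde K,b)$.

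### 3.4 Related Work

Amsel et al. [5] proved near instance optimality of the Lanczos method for a class of rational functions. Schweitzer [6] obtained the Euclidean factor $1+\kappa^2$ when $f(x)$ or $f(x)/x$ is a Stieltjes function, which covers $x^{\pm1/2}$.

The closest work is that of Chen and Persson [2]. They obtain $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ in both the Euclidean norm and the $K$-norm, and prove that it is optimal over the whole class. Theorem 2(a) shows that the dependence on $\kappa$ disappears for the inverse square root in the $K$-norm. It improves their factor whenever $\kappa>3+2\sqrt2$. Theorem 1 uses the space $K\mathcal K_J$ of [1], whereas [2] uses $\mathcal K_J$. Neither space contains the other. Theorem 4(c) shows that a condition-free Euclidean factor against $\mathcal K_J$ is impossible.

The components of the algorithm are known. Aune et al. [7] combine the rule of [3] with multi-shift CG. The matrix $\widehat T$ and the signs of the Gauss and Gauss–Radau remainders are classical [4]. Frommer et al. [8] use a Radau node above the spectrum in restarted approximations of matrix functions. For $\sigma=0$, our method is $K$ times the harmonic Lanczos approximation of $K^{-1/2}b$; see [9, 10] for harmonic approximations. Our contribution is the analysis.

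The bound (5) uses the standard reduction to uniform polynomial approximation (see [5, Fact 3]). Integral representations of the Krylov error, like the one in Lemma 5, appear in [10, 11]. The Euclidean bound in Theorem 2(b) is an analogue of the comparison between CG and SYMMLQ in [12].

## 4 Benchmarking Against All Krylov Methods

An *$m$-step Krylov rule* is any deterministic map from $(b,Kb,\dots,K^mb)$ to a vector, with no restriction on its time or memory. The following theorem is proved in Appendix F.

**Theorem 4.** *Fix $J\ge1$.*

*(a) The supremum of $\|z_J^0-K^{1/2}b\|/\operatorname{opt}_J$ over all instances is $\sqrt2$. The constant in Theorem 2(a) is also sharp for $s=\frac12$.*

*(b) Suppose a $J$-step Krylov rule for $K^{1/2}b$ has error at most $C\operatorname{opt}_J$ for some finite $C$ and all $K\succ0$ and $b$. Then it outputs $z_J^0$ whenever $J<n$. In particular, $C\ge\sqrt2$.*

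*(c) Let $m\ge J\ge2$ and $C<\infty$. No $m$-step Krylov rule has error at most $C\min_{y\in\mathcal K_J}\|K^{1/2}b-y\|$ for all $K\succ0$ and $b$.*

**Comparison with msMINRES-CIQ.** Take $K=\operatorname{diag}(\xi,1)$, $b=(1,1)^\top$ and $J=1$, so that $\kappa=1/\xi$. The MINRES solution at shift $t$ is
$$
\frac{(\xi+t)+(1+t)}{(\xi+t)^2+(1+t)^2}\,b=\operatorname{Re}\Big(\frac1{t+\zeta}\Big)\,b,\qquad \zeta=\frac{1+\xi}2+i\,\frac{1-\xi}2 .
$$
With exact quadrature, msMINRES-CIQ therefore returns $\operatorname{Re}(\zeta^{-1/2})Kb$. As $\xi\to0$, its error tends to $2^{1/4}\cos(\pi/8)-1>0.098$. In contrast, $\operatorname{opt}_1\le\|K^{1/2}b-Kb\|\le\kappa^{-1/2}$. Changing the solver can thus reduce the actual error by a factor of order $\sqrt\kappa$.

## 5 Applications

### 5.1 Sampling from a Covariance Matrix

Kernel matrices often have rapidly decaying eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Such decay makes (1) large, but it makes $\operatorname{opt}_J$ small.

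**Corollary 1.** *The Krylov error in (4) is at most each of*
$$
2\sqrt2\,\|b\|\min_{p\in\Pi_J}\ \max_{x\in\operatorname{spec}(K)\cup\{0\}}|\sqrt x-p(x)|
\qquad\text{and}\qquad
\min_{0\le m<J}\frac{\sqrt{\lambda_{m+1}}}{J-m}\,\|b\|.
$$

The proof is in Appendix E. The corresponding Lanczos bound on the same point set [5, Theorem 7] has prefactor $3\kappa^2/J^{3/2}$ and uses polynomials of about half the degree.

If $b\sim\mathcal N(0,I)$, couple $a_J$ with $K^{1/2}b$ and apply Minkowski's inequality. For each $m<J$, the 2-Wasserstein distance between the law of $a_J$ and $\mathcal N(0,K)$ is then at most
$$
\varepsilon_Q\sqrt{\operatorname{tr}K}+\frac{\sqrt{N\lambda_{m+1}}}{J-m}.
$$

### 5.2 Precision Matrices and the Sign Function

In the Gibbs sampler of [1], $K$ is a precision matrix and the centered sample is $K^{-1/2}b$. The $K$-norm in Theorem 2 is then the Mahalanobis norm of the target distribution.

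If $H$ is symmetric and invertible and $K=H^2$, then $\|\operatorname{sign}(H)b-Hy\|=\|K^{-1/2}b-y\|_K$. Hence the approximation $\|b\|HV_JT_J^{-1/2}e_1$ used in lattice QCD [9] is within a factor $\sqrt2$, in the Euclidean norm, of the best $p(H)b$ with $p$ odd and of degree at most $2J-1$.

## 6 Discussion

Contour integral quadrature can be made instance optimal up to a factor $\sqrt2$ without increasing its cost. In (4), the condition number enters explicitly only through the quadrature, where $Q=O(\log(16\kappa)\log(1/\varepsilon))$ nodes give relative error $\varepsilon$.

**Choice of the Radau node.** With $\sigma=0$, the output lies in the same space as that of msMINRES-CIQ, and the Krylov part needs no spectral information. The choice $\sigma=\ell$ adds the guarantee (5), but relies on $\ell$ being a true lower bound.

**Limitations.** We do not analyze rounding errors or the backward pass of [1], and we report no experiments. Theorem 4 concerns rules that see only the Krylov vectors. It does not cover algorithms that multiply $K$ by other vectors or use additional spectral information.

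---

# Supplementary Information

## A Quadrature Error

Let $k=\kappa^{-1/2}$ and $k'=\sqrt{1-k^2}$. Let $\Omega$ and $\Omega'$ be the complete elliptic integrals of the first kind with moduli $k$ and $k'$. All Jacobi functions below have modulus $k'$. In real form, the rule of [3] used in [1] is
$$
y_q=\frac{(q-\frac12)\Omega'}{Q},\qquad t_q=\ell\,\frac{\operatorname{sn}^2y_q}{\operatorname{cn}^2y_q},\qquad w_q=\frac{2\Omega'\sqrt\ell}{\pi Q}\,\frac{\operatorname{dn}y_q}{\operatorname{cn}^2y_q}.
$$
Its convergence rate is known from [3] and goes back to Zolotarev. We need an explicit constant, as well as a one-sided bound below $\ell$.

**Lemma 1.** *We have $|\sqrt x\,r_Q(x)-1|\le\varepsilon_Q$ on $[\ell,u]$, and $\sqrt x\,r_Q(x)\le1+\varepsilon_Q$ on $(0,u]$.*

*Proof.* We use three standard facts [13]:
$$
\operatorname{dn}(y+y')+\operatorname{dn}(y-y')=\frac{2\operatorname{dn}y\operatorname{dn}y'}{1-k'^2\operatorname{sn}^2y\operatorname{sn}^2y'},
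$$
$$
\operatorname{dn}y=\frac{\pi}{2\Omega'}\Big(1+2\sum_{j\ge1}\frac{\cos(j\pi y/\Omega')}{\cosh(j\pi\Omega/\Omega')}\Big),\qquad \frac{\pi\Omega'}{2\Omega}<\log\frac4k .
$$
Parametrize $[\ell,u]$ by $x=\ell/\operatorname{dn}^2y$ with $0\le y\le\Omega'$. The first identity gives
$$
\frac{\sqrt x\,w_q}{x+t_q}=\frac{\Omega'}{\pi Q}\big(\operatorname{dn}(y+y_q)+\operatorname{dn}(y-y_q)\big).
$$
The $2Q$ points $\pm y_q$ are equally spaced over the period $2\Omega'$. Summing over $q$ therefore leaves only the Fourier modes divisible by $2Q$:
$$
\sqrt x\,r_Q(x)=1+2\sum_{j\ge1}(-1)^j\frac{\cos(2jQ\pi y/\Omega')}{\cosh(2jQ\pi\Omega/\Omega')}.
$$
The deviation from $1$ is at most $4/(e^{2\pi Q\Omega/\Omega'}-1)$. Since $\Omega/\Omega'>\pi/\log(16\kappa)$, the first claim follows.

The series has critical points at $y=i\Omega'/(2Q)$ for $i=1,\dots,2Q-1$, and $dx/dy\neq0$ at these points. On the other hand,
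$$
\frac{d}{dx}\big(\sqrt x\,r_Q(x)\big)=\frac1{2\sqrt x}\sum_q w_q\frac{t_q-x}{(x+t_q)^2}
$$
has at most $2Q-1$ positive zeros, so all of them lie in $(\ell,u)$. This derivative is positive near $0$. Hence $\sqrt x\,r_Q(x)$ increases on $(0,\ell]$, which proves the second claim. ∎

## B The Radau-CIQ Algorithm

**Lemma 2.** *Let $\sigma\in[0,\ell]$. Then $T_J-\sigma I\succ0$. The eigenvalues of $\widehat T$ are $\sigma<\theta_1<\dots<\theta_J$, with every $\theta_i\in[\ell,u]$. Moreover,*
$$
p(K)b=\|b\|V_{J+1}p(\widehat T)e_1\qquad\text{for all }p\in\Pi_J. \tag{7}
$$

*Proof.* The matrix $T_{J+1}=V_{J+1}^\top KV_{J+1}$ is unreduced tridiagonal, with spectrum in $[\ell,u]$. Strict interlacing gives $T_J\succ\ell I$.

The Schur complement of $T_J-\sigma I$ in $\widehat T-\sigma I$ is zero, so $\sigma$ is the smallest eigenvalue of $\widehat T$. The corresponding Schur complement in $T_{J+1}-\sigma I$ is nonnegative. Hence $\widehat\alpha\le\alpha_{J+1}$ and $\widehat T\preceq T_{J+1}\preceq uI$. The eigenvalues of $\widehat T$ are simple, and interlacing with $T_J$ gives $\theta_1>\ell$.

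Finally, $KV_{J+1}e_j=V_{J+1}\widehat Te_j$ for $j\le J$, and $\widehat T^ie_1\in\operatorname{span}\{e_1,\dots,e_{i+1}\}$. Induction on the degree gives (7). ∎

**Algorithm 1 (Radau-CIQ).**

1. Set $v_1=b/\|b\|$ and $g_0=0$. For $q=1,\dots,Q$, set $c_q=0$, $d_q=v_1$, $\varphi_q=\|b\|$ and $g_q=0$.
2. For $j=1,\dots,J$:
   - Take one Lanczos step to obtain $\alpha_j,\beta_j,v_{j+1}$.
   - Update $g_0\leftarrow\beta_j^2/(\alpha_j-\sigma-g_0)$.
   - For $q=1,\dots,Q$, put $\delta=\alpha_j+t_q-g_q$ and update, in this order,
$$
c_q\leftarrow c_q+\frac{\varphi_q}{\delta}d_q,\quad d_q\leftarrow v_{j+1}-\frac{\beta_j}{\delta}d_q,\quad \varphi_q\leftarrow-\frac{\beta_j}{\delta}\varphi_q,\quad g_q\leftarrow\frac{\beta_j^2}{\delta}.
$$
3. Output $a_J'=\sum_qw_qc_q$.
4. For $q=1,\dots,Q$, update $c_q\leftarrow c_q+\varphi_qd_q/(\sigma+g_0+t_q-g_q)$.
5. Output $a_J=\sum_qw_q(b-t_qc_q)$.

*Proof of Property 1.* Factor $\widehat T+t_qI=LDL^\top$ with $L$ unit lower bidiagonal. The successive values of $\delta$ are the first $J$ pivots. The successive values of $d_q$ are the columns of $V_{J+1}L^{-\top}$, and those of $\varphi_q$ are the entries of $\|b\|L^{-1}e_1$. The same pivot recurrence for $T_J-\sigma I$ shows that $\sigma+g_0=\widehat\alpha$ after step 2, so the denominator in step 4 is the last pivot. All pivots are positive by Lemma 2.

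Thus $c_q=\|b\|V_J(T_J+t_qI)^{-1}e_1$ after step 2, and $c_q=\|b\|V_{J+1}(\widehat T+t_qI)^{-1}e_1$ after step 4. Since $x/(x+t)=1-t/(x+t)$, the outputs agree with (3). The algorithm stores $2Q+O(1)$ vectors, and each iteration uses one MVM and $O(QN)$ other operations. ∎

## C Proof of Theorem 1

Let $\mu$ be the spectral measure of $(K,b)$, defined by $\int f\,d\mu=b^\top f(K)b$. It has $n\ge J+1$ atoms. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, so that $\|f(K)b\|=\|f\|_\mu$.

Let $\mu_G$ and $\widehat\mu$ be the spectral measures of $(T_J,\|b\|e_1)$ and $(\widehat T,\|b\|e_1)$. Define the remainders
$$
R[f]=\int f\,d\mu-\int f\,d\mu_G,\qquad \widehat R[f]=\int f\,d\mu-\int f\,d\widehat\mu .
$$
The measure $\mu_G$ is the $J$-point Gauss rule for $\mu$, so $R$ vanishes on $\Pi_{2J-1}$ [4]. Taking inner products in (7) shows that $\widehat R$ vanishes on $\Pi_{2J}$. Both functionals are finite combinations of point evaluations, so they commute with the integrals below.

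We first record two lemmas about signs. The first is classical.

**Lemma 3.** *There are nonnegative functions $E$ on $[0,\infty)$ and $\widehat E$ on $(0,\infty)$ such that*
$$
R\Big[\frac{p(x)}{x+t}\Big]=p(-t)E(t)\quad(p\in\Pi_{2J}),\qquad 
\widehat R\Big[\frac{p(x)}{x+t}\Big]=-p(-t)\widehat E(t)\quad(p\in\Pi_{2J+1}).
$$

*Proof.* Let $W(x)=(x-\sigma)\prod_{i=1}^J(x-\theta_i)^2$. The function
$$
\frac{p(x)-p(-t)W(x)/W(-t)}{x+t}
$$
belongs to $\Pi_{2J}$, and $W$ vanishes on the support of $\widehat\mu$. Therefore
$$
\widehat R\Big[\frac{p(x)}{x+t}\Big]=\frac{p(-t)}{W(-t)}\int\frac{W(x)}{x+t}\,d\mu(x).
$$
Here $W\ge0$ on the support of $\mu$, while $W(-t)<0$. For $R$, repeat the argument with $W(x)=\det(xI-T_J)^2$, for which $W(-t)>0$. ∎

**Lemma 4.**

*(a) Let $\nu$ be a finitely supported positive measure on $(0,\infty)$ with at least $m$ atoms, and let $f$ be continuous on $(0,\infty)$. The $L^2(\nu)$-projection of $f$ onto $\Pi_{m-1}$ interpolates $f$ at $m$ distinct positive points.*

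*(b) If $s>0$ and $h\in\Pi_{m-1}$ interpolates $x^{-s}$ at $m$ distinct positive points, then $h(-t)>0$ for all $t\ge0$.*

*(c) If $p\in\Pi_J$ interpolates $\sqrt x$ at $J+1$ distinct nonnegative points, then $p(0)\ge0$.*

*Proof.* (a) Let $h$ be the projection, and suppose $f-h$ has fewer than $m$ positive zeros. Let $\omega\in\Pi_{m-1}$ be the monic polynomial whose roots are the points where $f-h$ changes sign. Then $(f-h)\omega$ has one sign, and its $\nu$-integral is zero by orthogonality. So it vanishes at every atom. Every root of $\omega$ is a zero of $f-h$, so $f-h$ vanishes at every atom too. This is a contradiction.

(b) Let $f(x)=x^{-s}$, with nodes $x_1,\dots,x_m$. Newton's formula reads
$$
h(-t)=\sum_{j=0}^{m-1}f[x_1,\dots,x_{j+1}]\prod_{i=1}^j(-t-x_i).
$$
In each term, the divided difference and the product both have sign $(-1)^j$.

(c) The claim is immediate if $0$ is a node. Otherwise, let $f(x)=\sqrt x$, with nodes $x_0,\dots,x_J$. The interpolation remainder formula gives
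$$
-p(0)=\frac{f^{(J+1)}(\eta)}{(J+1)!}\prod_{i=0}^J(-x_i)\qquad\text{for some }\eta>0.
$$
Its proof by Rolle's theorem needs only continuity at the endpoint $0$. The derivative has sign $(-1)^J$ and the product has sign $(-1)^{J+1}$, so $p(0)>0$. ∎

**Theorem 1 (Restated).** *For $\sigma\in\{0,\ell\}$, we have $\|a_J-K^{1/2}b\|\le\varepsilon_Q\|K^{1/2}b\|+\sqrt2\operatorname{opt}_J$. For $\sigma=\ell$, the last term may be replaced by $(\sqrt u-\sqrt\ell)\rho^J\|b\|/(\pi J)$.*

*Proof.* Let $f(x)=\sqrt x$. Steps 1–3 hold for every $\sigma\in[0,\ell]$. We use three polynomials in $\Pi_J$.

- The polynomial $\widehat p$ interpolates $f$ at the eigenvalues of $\widehat T$. By (7), $z_J^\sigma=\widehat p(K)b$.
- The polynomial $\bar p$ is the $L^2(\mu)$-projection of $f$ onto $\Pi_J$.
- The polynomial $p^*=xh^*$ is the $L^2(\mu)$-projection of $f$ onto $x\Pi_{J-1}$. Thus $\operatorname{opt}_J^2=\|f\|_\mu^2-\|p^*\|_\mu^2$.

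*Step 1: the norm is preserved.* The remainder $\widehat R$ vanishes on $\Pi_{2J}$, and $\widehat p=f$ on the support of $\widehat\mu$. Hence
$$
\|\widehat p\|_\mu^2=\int\widehat p^{\,2}\,d\widehat\mu=\int x\,d\widehat\mu=\|f\|_\mu^2. \tag{8}
$$

*Step 2: correlation with the optimum.* The polynomial $h^*$ is the $L^2(x^2d\mu)$-projection of $x^{-1/2}$ onto $\Pi_{J-1}$. By Lemma 4(a) and (b), $h^*(-t)>0$ for $t\ge0$. By (2) and Lemma 3,
$$
\widehat R[fp^*]=\frac1\pi\int_0^\infty\widehat R\Big[\frac{x^2h^*(x)}{x+t}\Big]t^{-1/2}dt=-\frac1\pi\int_0^\infty t^{3/2}h^*(-t)\widehat E(t)\,dt\le0 .
$$
Since $\widehat p\,p^*\in\Pi_{2J}$, it follows that
$$
\|p^*\|_\mu^2=\int fp^*\,d\mu\le\int fp^*\,d\widehat\mu=\int\widehat p\,p^*\,d\widehat\mu=\langle p^*,\widehat p\rangle. \tag{9}
$$

*Step 3: correlation with the target.* Because $\mu$ has at least $J+1$ atoms, $\langle\cdot,\cdot\rangle$ is an inner product on $\Pi_J$. Let $\psi\in\Pi_J$ satisfy $\langle\psi,p\rangle=p(0)$ for all $p\in\Pi_J$. The orthogonal complement of $\psi$ in $\Pi_J$ is $x\Pi_{J-1}$, so
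$$
\bar p=p^*+\frac{\bar p(0)}{\|\psi\|_\mu^2}\,\psi .
$$
Lemma 4(a) and (c) give $\bar p(0)\ge0$ and $\widehat p(0)\ge0$. Together with (9), this yields
$$
\langle f,\widehat p\rangle=\langle\bar p,\widehat p\rangle=\langle p^*,\widehat p\rangle+\frac{\bar p(0)\,\widehat p(0)}{\|\psi\|_\mu^2}\ge\|p^*\|_\mu^2 .
$$
Using (8), we conclude that
$$
\|z_J^\sigma-K^{1/2}b\|^2=2\|f\|_\mu^2-2\langle f,\widehat p\rangle\le2\operatorname{opt}_J^2. \tag{10}
$$

*Step 4: quadrature.* For $\sigma\in\{0,\ell\}$, the spectrum of $\widehat T$ lies in $\{0\}\cup[\ell,u]$. On this set, $|xr_Q(x)-\sqrt x|\le\varepsilon_Q\sqrt x$ by Lemma 1. Therefore
$$
\|a_J-z_J^\sigma\|^2\le\varepsilon_Q^2\int x\,d\widehat\mu=\varepsilon_Q^2\|K^{1/2}b\|^2. \tag{11}
$$
Equations (10) and (11) prove (4).

*Step 5: the a priori bound.* Let $\sigma=\ell$, and let $D_J(g)$ denote the uniform distance on $[\ell,u]$ from $g$ to $\Pi_J$. By (7), for every $p\in\Pi_J$,
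$$
K^{1/2}b-z_J^\ell=(f-p)(K)b-\|b\|V_{J+1}(f-p)(\widehat T)e_1 .
$$
Both spectra lie in $[\ell,u]$, so $\|K^{1/2}b-z_J^\ell\|\le2D_J(f)\|b\|$.

A formula of Chebyshev [14] states that, for $a>1$, the uniform distance on $[-1,1]$ from $1/(a-x)$ to $\Pi_J$ equals $(a-\sqrt{a^2-1})^J/(a^2-1)$. Define $\Gamma(t)>0$ by $\cosh\Gamma(t)=(u+\ell+2t)/(u-\ell)$. Then
$$
\Gamma(0)=\gamma,\qquad\Gamma'(t)=\frac1{\sqrt{(\ell+t)(u+t)}},\qquad 
D_J\Big(\frac1{x+t}\Big)=\frac{(u-\ell)e^{-J\Gamma(t)}}{2(\ell+t)(u+t)} .
$$
The functional $D_J$ is a continuous seminorm that vanishes on constants, and (2) converges absolutely in $C[\ell,u]$. Using $(\ell+t)(u+t)\ge t(\sqrt u+\sqrt\ell)^2$, we obtain
$$
\begin{aligned}
D_J(f)&\le\frac{u-\ell}{2\pi}\int_0^\infty\frac{t^{1/2}e^{-J\Gamma(t)}}{(\ell+t)(u+t)}\,dt\\
&\le\frac{\sqrt u-\sqrt\ell}{2\pi}\int_0^\infty e^{-J\Gamma(t)}\Gamma'(t)\,dt
=\frac{\sqrt u-\sqrt\ell}{2\pi J}\,\rho^J .
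\end{aligned}
$$
Combining this with (11) proves (5). ∎

## D Proof of Theorem 2

Let $g(x)=x^{-s}$, and let $h_G\in\Pi_{J-1}$ interpolate $g$ at the eigenvalues of $T_J$. Then $y_J=h_G(K)b$. We use the representation
$$
x^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{t^{-s}}{x+t}\,dt\qquad(0<s<1). \tag{12}
$$

**Part (a), for $s\ge\frac12$.** Let $h^*$ be the $L^2(x\,d\mu)$-projection of $g$ onto $\Pi_{J-1}$. By Lemma 4, $h^*(-t)>0$ for $t\ge0$. Expand
$$
R[x(g-h^*)^2]=R[x^{1-2s}]-2R[x^{-s}\cdot xh^*]+R[x(h^*)^2].
$$
The last term is zero because $x(h^*)^2\in\Pi_{2J-1}$. The first term is zero if $s=\frac12$. If $s>\frac12$, it is nonnegative by Lemma 3 and (12) with exponent $2s-1$. The polynomial $xh^*$ is negative on the negative axis, so (12) and Lemma 3 give $R[x^{-s}\cdot xh^*]\le0$. Thus the whole expression is nonnegative, and
$$
\int x(h_G-h^*)^2d\mu=\int x(h_G-h^*)^2d\mu_G=\int x(g-h^*)^2d\mu_G\le\int x(g-h^*)^2d\mu .
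$$
Pythagoras' theorem in $L^2(x\,d\mu)$ now gives
$$
\int x(g-h_G)^2d\mu\le2\int x(g-h^*)^2d\mu .
$$

**Part (a), for $s<\frac12$.** Take $K=\operatorname{diag}(\xi,1,2,\dots,J)$ and $b=(1,\dots,1)^\top$, and let $\xi\to0$. The polynomial $h\in\Pi_{J-1}$ that interpolates $g$ at $1,\dots,J$ has $K$-norm error $\sqrt\xi\,|\xi^{-s}-h(\xi)|$, which tends to $0$.

The eigenvalues of $T_J$ converge to those for $\xi=0$, which are distinct and lie in the open interval $(0,J)$. The derivative $g^{(J)}$ never vanishes, so the limit of $h_G$ differs from $g$ at $x=J$. The Lanczos error therefore stays bounded away from zero.

**Part (b).** Let $s=\frac12$. Lemma 1 gives
$$
\|a_J'-y_J\|_K^2=\int x(r_Q-g)^2d\mu_G\le\varepsilon_Q^2\|b\|^2 .
$$
With part (a), this proves the first inequality. Since $R[1/x]=E(0)\ge0$, we also have
$$
\|a_J'-y_J\|^2\le\varepsilon_Q^2\int x^{-1}d\mu_G\le\varepsilon_Q^2\|K^{-1/2}b\|^2 .
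$$

Let $xh^\circ$ be the $L^2(\mu)$-projection of $g$ onto $x\Pi_{J-2}$, with $h^\circ=0$ if $J=1$. Applying Lemma 4 to $x^{-3/2}$ and the measure $x^2d\mu$ gives $h^\circ(-t)\ge0$. Hence $p=h_G-xh^\circ\in\Pi_{J-1}$ is positive on the negative axis. Exactness of the Gauss rule, (12) and Lemma 3 give
$$
\langle g-h_G,p\rangle=R[gp]\ge0 .
$$
It follows that $\|g-xh^\circ\|_\mu=\|(g-h_G)+p\|_\mu\ge\|g-h_G\|_\mu$. This proves the second inequality. ∎

## E Proofs of Theorem 3 and Corollary 1

**Lemma 5.** *Let $\chi(x)=\prod_{i=1}^J(1-x/\eta_i)$ with all $\eta_i>0$, and put $1/\tau=\sum_i1/\eta_i$. Then*
$$
1+t/\tau\le\chi(-t)\le e^{t/\tau}\qquad(t\ge0).
$$
*Moreover, some $p\in x\Pi_{J-1}$ satisfies*
$$
\frac{\sqrt\tau\,|\chi(x)|}{\sqrt{\pi(1+\tau/x)}}\le|\sqrt x-p(x)|\le\sqrt\tau\,|\chi(x)|\qquad(x>0).
$$

*Proof.* The bounds on $\chi(-t)$ follow from the product form. For each $t>0$, the function $x\big(1-\chi(x)/\chi(-t)\big)/(x+t)$ lies in $x\Pi_{J-1}$. Integrating it against $t^{-1/2}dt/\pi$ and using (2) gives $p\in x\Pi_{J-1}$ with
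$$
\sqrt x-p(x)=\frac{\chi(x)}\pi\int_0^\infty\frac{x}{(x+t)\chi(-t)}\,t^{-1/2}dt .
$$
The fraction in the integrand lies between $e^{-t/x-t/\tau}$ and $\tau/(\tau+t)$. Integrating these two bounds proves the claim. ∎

**Proof of Theorem 3.** Let $C_J$ be the Chebyshev polynomial of the first kind, and take
$$
\chi(x)=\frac{1}{\cosh(J\gamma)}\,C_J\Big(\frac{u+\ell-2x}{u-\ell}\Big).
$$
Its roots lie in $(\ell,u)$, so $\tau\le u$. Differentiating $\chi(-t)=\cosh(J\Gamma(t))/\cosh(J\gamma)$ at $t=0$ gives
$$
\tau=\frac{\sqrt{\ell u}}{J\tanh(J\gamma)},\qquad \frac{\sqrt\tau}{\cosh(J\gamma)}=B_J. \tag{13}
$$

*Upper bound.* The polynomial $\chi(x)/\chi(-t_q)$ has degree $J$ and equals $1$ at $x=-t_q$. It is therefore an admissible residual polynomial for the $q$th shifted system. By the minimality of the MINRES residual and Lemma 5,
$$
\|b-(K+t_qI)c_q\|\le\frac{\tau}{\tau+t_q}\cdot\frac{\|b\|}{\cosh(J\gamma)} .
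$$
Since $\|K(K+t_qI)^{-1}\|\le1$, summing over $q$ gives
$$
\|Kr_Q(K)b-a_J^{\rm MR}\|\le\frac{\tau\,r_Q(\tau)}{\cosh(J\gamma)}\|b\|\le(1+\varepsilon_Q)B_J\|b\|,
$$
where the last step uses Lemma 1 at $x=\tau$. Lemma 1 also gives $\|Kr_Q(K)b-K^{1/2}b\|\le\varepsilon_Q\|K^{1/2}b\|$, and the error bound follows.

For (6), note that $\gamma=2\operatorname{artanh}(\kappa^{-1/2})\ge2/\sqrt\kappa$. The first estimate then follows from $\sinh y\ge y$. The second follows from
$$
B_J^2=\frac{4\sqrt{\ell u}\,\rho^{2J}}{J(1-e^{-4J\gamma})}\qquad\text{and}\qquad\frac1{1-e^{-y}}\le1+\frac1y .
$$

*Lower bound.* We adapt the classical worst-case construction for CG [15]. Set $\gamma'=\max\{\gamma,1/J\}$ and $\ell'=u\tanh^2(\gamma'/2)\in[\ell,u)$. From now on, $\chi$, $\tau$ and $B_J'$ refer to the interval $[\ell',u]$.

Let $x_0,\dots,x_J$ be the Chebyshev extreme points of $[\ell',u]$, and let $K=\operatorname{diag}(x_0,\dots,x_J)$. Choose a unit vector $b$ with $b_i^2$ proportional to $1/x_i$, except that the two endpoint weights are halved. Discrete Chebyshev orthogonality gives
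$$
\int x\chi h\,d\mu=0\qquad\text{for all }h\in\Pi_{J-1}.
$$
For $\sigma=0$, the polynomial $\prod_i(x-\theta_i)$ has the same orthogonality property, because $\widehat R$ vanishes on $\Pi_{2J}$. By uniqueness of orthogonal polynomials, the $\theta_i$ are the roots of $\chi$.

The polynomial $p$ of Lemma 5 interpolates $\sqrt x$ at $0$ and at these roots, so $p(K)b=z_J^0$. Also, $|\chi(x_i)|=1/\cosh(J\gamma')$ for every $i$. By (10), (13) and Lemma 5,
$$
2\operatorname{opt}_J^2\ge\|z_J^0-K^{1/2}b\|^2\ge\frac{(B_J')^2}{\pi(1+\tau/\ell')} .
$$
Concavity gives $J\tanh(1/(2J))\ge\tanh(1/2)$, so
$$
\frac{\tau}{\ell'}=\frac{1}{J\tanh(\gamma'/2)\tanh(J\gamma')}\le\frac1{\tanh(1/2)\tanh 1}<3 .
$$
If $\gamma'=\gamma$, then $B_J'=B_J$. Otherwise, by (6),
$$
(B_J')^2=\frac{2u\tanh(1/(2J))}{J\sinh2}\ge\frac{2\tanh(1/2)}{\sinh 2}\cdot\frac{u}{J^2}>\frac{u}{4J^2}\ge\frac{B_J^2}2 .
$$
In both cases, $\operatorname{opt}_J^2\ge B_J^2/(16\pi)>B_J^2/64$. ∎

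**Proof of Corollary 1.** Replacing $p$ by $p-p(0)\in x\Pi_{J-1}$ at most doubles the maximum error on $\operatorname{spec}(K)\cup\{0\}$. This gives the first bound.

For the second, apply Lemma 5 to
$$
\chi(x)=C_{J-m}\Big(1-\frac{2x}{\lambda_{m+1}}\Big)\prod_{i=1}^m\Big(1-\frac x{\lambda_i}\Big).
$$
On the spectrum we have $|\chi|\le1$. Moreover, $1/\tau=-\chi'(0)\ge2(J-m)^2/\lambda_{m+1}$. Hence $\sqrt2\operatorname{opt}_J\le\sqrt{2\tau}\,\|b\|\le\sqrt{\lambda_{m+1}}\,\|b\|/(J-m)$. ∎

## F Proof of Theorem 4

**Part (a).** The upper bounds are (10) and Theorem 2(a). For the lower bounds, let $0<\xi<1$ and $\epsilon>0$, and set
$$
K=\operatorname{diag}(\xi,1,\dots,J),\qquad c=(1,\epsilon,\dots,\epsilon)^\top,\qquad \mathcal S=K^{1/2}\mathcal K_J(K,c).
$$
Let $\phi$ be the angle between $c$ and $\mathcal S$. Every $z\in\mathcal S$ with $\|z\|=\|c\|$ satisfies
$$
\frac{\|c-z\|^2}{\operatorname{dist}(c,\mathcal S)^2}\ge\frac{2-2\cos\phi}{1-\cos^2\phi}=\frac2{1+\cos\phi}. \tag{14}
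$$
As $\xi\to0$, the vectors $K^{j+1/2}c$ for $0\le j<J$ converge to a basis of $e_1^\perp$. Hence $\cos\phi\to\epsilon\sqrt J/\sqrt{1+J\epsilon^2}$. Taking $\epsilon$ small makes the right side of (14) arbitrarily close to $2$.

For the square root, take $b=K^{-1/2}c$. Then $K^{1/2}b=c$ and $K\mathcal K_J(K,b)=\mathcal S$. The vector $z=z_J^0$ lies in $\mathcal S$ because $\widehat p(0)=0$, and it has norm $\|c\|$ by (8).

For the inverse square root, take $b=c$ and $z=K^{1/2}y_J$. This vector also lies in $\mathcal S$, and it has norm $\|c\|$ because $V_J^\top KV_J=T_J$. In each case, the left side of (14) is the square of the ratio in question.

**Part (b).** Fix $(K,b)$ with $J<n$, and write $V=V_{J+1}$. For $0<\sigma\le\ell$, define
$$
K_\sigma=V\widehat TV^\top+(I-VV^\top)\succ0 .
$$
By (7), $K_\sigma^jb=K^jb$ for all $j\le J$. The rule therefore returns the same vector $a$ on $(K,b)$ and on every $(K_\sigma,b)$. These instances also share the comparison space $K\mathcal K_J$, which contains $z_J^0$.

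Since $K_\sigma^{1/2}b=z_J^\sigma$, the guarantee for $(K_\sigma,b)$ gives
$$
\|a-z_J^\sigma\|\le C\|z_J^0-z_J^\sigma\| .
$$
The matrix $\widehat T$ depends continuously on $\sigma$, and the square root is continuous on positive semidefinite matrices. Letting $\sigma\to0$ gives $a=z_J^0$. Part (a) then gives $C\ge\sqrt2$.

**Part (c).** By a Jacobi matrix we mean a symmetric tridiagonal matrix with positive off-diagonal entries. Fix a positive definite Jacobi matrix $T$ of order $J$. Choose two positive definite Jacobi matrices $S_1\neq S_2$ of order $m-J+1$ that differ only in their last diagonal entry.

The upper right entry of the inverse of a Jacobi matrix is nonzero. By the Sherman–Morrison formula, the numbers $\eta_i=e_1^\top S_i^{-1}e_1$ are therefore distinct. After multiplying both $S_i$ by a large constant, we may assume that $M_i=T-\eta_ie_Je_J^\top\succ0$.

For $L>0$, take $b=e_1$ and
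$$
K_i=\begin{pmatrix}T&Le_Je_1^\top\\ Le_1e_J^\top&L^2S_i\end{pmatrix}.
$$
The Schur complement of the lower block is $M_i$, so $K_i\succ0$. The matrices $K_1$ and $K_2$ are Jacobi matrices of order $m+1$ that differ only in the last diagonal entry. Hence $K_1^jb=K_2^jb$ for $j\le m$, and the rule returns the same vector on both. In both cases, $\mathcal K_J=\operatorname{span}\{e_1,\dots,e_J\}$.

Now let $L\to\infty$. For each $t>0$, block inversion shows that the leading $J\times J$ block of $(K_i+tI)^{-1}$ tends to $(M_i+tI)^{-1}$. Because $J\ge2$, we have $\|K_ib\|=\|Te_1\|$, and so
$$
\|K_i(K_i+tI)^{-1}b\|\le\min\{1,\|Te_1\|/t\}.
$$
By dominated convergence in (2), the first $J$ entries of $K_i^{1/2}b$ tend to $M_i^{1/2}e_1$. The remaining entries tend to zero, since
$$
\|K_i^{1/2}b\|^2=T_{11}=\|M_i^{1/2}e_1\|^2 .
$$
Thus $\operatorname{dist}(K_i^{1/2}b,\mathcal K_J)\to0$ for $i=1,2$. A finite $C$ would therefore force $M_1^{1/2}e_1=M_2^{1/2}e_1$.

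However, for every $t>0$ and every $\eta$ between $\eta_1$ and $\eta_2$,
$$
\frac{d}{d\eta}\,e_1^\top(T-\eta e_Je_J^\top+tI)^{-1}e_1=\big(e_1^\top(T-\eta e_Je_J^\top+tI)^{-1}e_J\big)^2>0 .
$$
By (2), this gives $e_1^\top M_1^{1/2}e_1\ne e_1^\top M_2^{1/2}e_1$, a contradiction. ∎
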